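\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}

\title[A short proof of the full-RSB bound on random regular graphs]
{A short proof of the full replica symmetry breaking bound for the Ising spin glass on random regular graphs}
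\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Concetti proved that the full replica symmetry breaking (full--RSB) functional of the $\pm1$ Ising spin glass on a random regular graph bounds the free energy from above, and does so at least as well as every finite--RSB functional. We give a short proof. Like the original, it takes the finite--RSB interpolation bound as input. The analysis of a backward stochastic differential equation with a general Parisi parameter is replaced by one application of Jensen's inequality. The same estimate gives short proofs that this equation has a unique bounded solution for bounded terminal data, and of the formula for its derivatives with respect to the data.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

The free energy of the Sherrington--Kirkpatrick model is given by Parisi's \emph{replica symmetry breaking} (RSB) formula \cite{Parisi}. Guerra \cite{Guerra} showed that any finite number of RSB steps produces an upper bound, and Talagrand \cite{Talagrand} showed that the infimum of these bounds is exact.

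On sparse graphs, the finite--RSB scheme goes back to M\'ezard and Parisi \cite{MP}. The corresponding upper bounds were proved in \cite{FL,PT} for Poisson degrees and in \cite{FLT,LO} for prescribed degrees. Matching lower bounds for Poisson models appeared recently \cite{Panchenko,OpenAI}. In this scheme the space of order parameters changes with the number of steps. For random regular graphs, Concetti \cite{C18} introduced a single \emph{full--RSB} functional on Wiener space, and in \cite{C25} he proved that it is an upper bound which refines all the finite--RSB bounds. The purpose of this paper is to simplify the proof of that theorem.

Fix an integer $c\ge1$ and $\beta>0$. Let $G$ be a uniformly random $c$--regular graph on $N$ vertices, with $cN$ even, and give its edges independent uniform signs $J_{ij}$. The \emph{quenched free energy} is
\begin{equation}
f:=\limsup_{N\to\infty}\frac1N\,\E\log\sum_{\bm\sigma\in\{-1,1\}^N}
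\exp\Big(\beta\sum_{\{i,j\}\in E(G)}J_{ij}\sigma_i\sigma_j\Big).
\end{equation}

We begin with the $K$--RSB functional. For a bounded random variable $X$ and a $\sigma$--algebra $\cG$, put
\begin{equation}
R_x(X\mid\cG):=\frac1x\log\E[e^{xX}\mid\cG]\quad(x>0),\qquad R_0(X\mid\cG):=\E[X\mid\cG].
\end{equation}
Let $K\ge1$ and $\cM^{(K+1)}:=[-1,1]$. For $l=K,\dots,0$, let $\cM^{(l)}$ be the compact metrizable space of probability measures on $\cM^{(l+1)}$. Given $\zeta\in\cM^{(0)}$, start from $M^{(0)}=\zeta$ and successively sample $M^{(l+1)}$ from $M^{(l)}$. Write $\cA_l:=\sigma(M^{(0)},\dots,M^{(l)})$, and take $n$ independent copies of the sequence, distinguished by subscripts. For continuous $\psi:[-1,1]^n\to\R$ and exponents
\begin{equation}
\label{eq:x}
0=x_0<x_1\le\dots\le x_K\le1,
\end{equation}
define $\widehat\Phi(\psi,\zeta,x):=X_0$, where
\begin{equation}
\label{eq:rec}
X_{K+1}:=\psi\big(M_1^{(K+1)},\dots,M_n^{(K+1)}\big),\qquad
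X_l:=R_{x_l}\big(X_{l+1}\mid\cA_l^{\otimes n}\big)\quad(0\le l\le K).
\end{equation}
Let $\bJ=(J_1,\dots,J_c)$ be independent uniform signs. The contributions of one vertex and of one edge are the continuous functions
\begin{align*}
V_{\bJ}(m_1,\dots,m_c)&:=\log\sum_{\sigma=\pm1}\prod_{i=1}^c(\cosh\beta+\sigma J_im_i\sinh\beta),\\
U_{J}(m,m')&:=\log(\cosh\beta+Jmm'\sinh\beta).
\end{align*}
Once their spin sums are carried out, the functions in \cite[(1.9)--(1.10)]{C25} read
\begin{equation}
\label{eq:psi}
\begin{aligned}
\psi^{(v)}_{\bJ}(m_1,\dots,m_{2c})&=2c\log2+V_{\bJ}(m_1,\dots,m_c)+V_{\bJ}(m_{c+1},\dots,m_{2c}),\\
\psi^{(e)}_{\bJ}(m_1,\dots,m_{2c})&=2c\log2+\sum_{i=1}^cU_{J_i}(m_i,m_{i+c}).
\end{aligned}
\end{equation}
The $K$--RSB functional is
\begin{equation}
\widehat\cP_K(\zeta,x):=\E_{\bJ}\big[\widehat\Phi(\psi^{(v)}_{\bJ},\zeta,x)-\widehat\Phi(\psi^{(e)}_{\bJ},\zeta,x)\big].
\end{equation}

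The only result on spin glasses that we use is the finite--RSB bound, which \cite{C25} also quotes from the literature. Here it is in the form given by Lelarge and Oulamara \cite[Theorem 3]{LO}, specialized to degree $c$, zero field and the edge weight $\cosh\beta\,(1+J\sigma\sigma'\tanh\beta)$.

\begin{theorem}[Finite--RSB bound]
\label{th:LO}
If $0<x_1<\dots<x_K<1$ and $\zeta\in\cM^{(0)}$ is such that $|M^{(K+1)}|<1$ almost surely, then
\begin{equation}
\label{eq:LO}
f\le\E_{\bJ}\Big[\widehat\Phi(V_{\bJ},\zeta,x)-\frac c2\,\widehat\Phi(U_{J_1},\zeta,x)\Big].
\end{equation}
\end{theorem}

The theorem is stated in \cite{LO} for the configuration model. As usual, conditioning on simplicity does not change $f$, because the free energy concentrates and the probability of simplicity stays bounded away from zero \cite[Section 2]{Wormald}.

We turn to the full--RSB functional. Let $\omega$ be a Brownian motion on $[0,1]$ with $\omega(0)\sim\mathcal N(0,1)$, with law $\W$ and augmented filtration $(\cF_q)$. Let $\bo=(\omega_1,\dots,\omega_n)$ consist of independent copies, and write $\E_q:=\E[\,\cdot\mid\cF_q^{\otimes n}]$. Denote by $B_n$ the bounded $\cF_1^{\otimes n}$--measurable random variables, and by $D_n$ the progressive $\R^n$--valued processes $r$ with $\int_0^1|r|^2dt<\infty$ almost surely. A \emph{Parisi parameter} is a probability measure $\mu$ on $[0,1]$. We identify it with the function
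\[
a(t):=\mu([0,t]),\qquad 0\le t<1.
\]
For $\Psi\in B_n$, $r\in D_n$ and $0\le q\le t\le1$, set
\begin{gather}
\label{eq:Z}
Z_t:=\exp\Big(\int_q^ta\,r\cdot d\bo-\frac12\int_q^ta^2|r|^2ds\Big),\qquad
C_t:=\frac12\int_q^ta\,Z\,|r|^2ds,\\
\label{eq:Phi}
\Gamma_q(\Psi,a,r):=\E_q[Z_1\Psi]-\E_q[C_1],\qquad
\Phi_q(\Psi,a):=\esssup_{r\in D_n}\Gamma_q(\Psi,a,r).
\end{gather}
The random variable $\Phi_q(\Psi,a)$ is the \emph{conditional $\mu$--RSB expectation} of $\Psi$. For $m\in B_1$ with $|m|\le1$, write $\psi[m]:=\psi(m(\omega_1),\dots,m(\omega_n))$. With $n=2c$, the full--RSB functional is
\begin{equation}
\cP(m,\mu):=\E_{\bJ}\,\E\big[\Phi_0(\psi^{(v)}_{\bJ}[m],a)-\Phi_0(\psi^{(e)}_{\bJ}[m],a)\big].
\end{equation}

\begin{theorem}
\label{th:main}
For every $c\ge1$ and $\beta>0$,
\begin{equation}
\label{eq:main}
f\le 2f\le\inf_{m,\mu}\cP(m,\mu)=\inf_{K\ge1}\,\inf_{\zeta,x}\widehat\cP_K(\zeta,x).
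\end{equation}
The infima run over all $m\in B_1$ with $|m|\le1$, all Parisi parameters $\mu$, all $\zeta\in\cM^{(0)}$ and all $x$ satisfying \eqref{eq:x}.
\end{theorem}

In particular $f\le\inf\cP\le\inf\widehat\cP_K$ for each $K$, with or without the restriction $x_K=1$. This is the main theorem of \cite{C25} (Theorem 1.3 there). The factor $2$ is a matter of normalization: the functions \eqref{eq:psi} account for two vertices.

The difficulty is to approximate a general $\mu$ by discrete measures with an error that does not grow with the number of steps. In \cite{C25} this is done through the backward stochastic differential equation (BSDE)
\begin{equation}
\label{eq:BSDE}
Y_q=\Psi-\int_q^1z\cdot d\bo+\frac12\int_q^1a\,|z|^2dt,\qquad 0\le q\le1.
\end{equation}
There one proves a priori bounds, differentiates the discrete solutions in $\mu$ under a change of measure, derives $L^p$ estimates for both components, passes to the limit, and identifies the limit with $\Phi$. Our proof rests instead on the inequality
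\begin{equation}
\label{eq:key}
g\big(R_{x+\eps}(X\mid\cG)\big)\le R_x\big(g(X)\mid\cG\big),\qquad g(y):=\frac{e^{\eps y}-1}{\eps},
\end{equation}
valid for bounded $X\ge0$. Since $g$ does not depend on $x$, it passes through all the levels of the recursion. Raising every exponent by $\eps$ therefore costs no more than replacing $\Psi$ by $g(\Psi)=\Psi+O(\eps)$ once. A general $a$ is then squeezed between two step functions. The proof of Theorem~\ref{th:main} uses \eqref{eq:BSDE} only for step functions, where the solution is explicit.

The remaining results of \cite{C25} (Theorems 1.4--1.6 there) follow from the same estimate. A \emph{bounded solution} of \eqref{eq:BSDE} is a solution $(Y,z)$ with $z\in D_n$ and with $Y$ continuous, adapted and bounded by a deterministic constant.

\begin{theorem}
\label{th:BSDE}
For every $\Psi\in B_n$ and every Parisi parameter, \eqref{eq:BSDE} has exactly one bounded solution $(Y,z)$, and $z$ can be chosen predictable. For each $q\in[0,1]$,
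\[
Y_q=\Phi_q(\Psi,a)=\Gamma_q(\Psi,a,z)\quad\text{a.s.}
\]
Any $r\in D_n$ with $\Gamma_0(\Psi,a,r)=Y_0$ a.s.\ agrees with $z$ almost everywhere on $\{a>0\}$.
\end{theorem}

Write $\osc\Psi:=\esssup\Psi-\essinf\Psi$, so that $\osc\Psi\le2\|\Psi\|_\infty$.

\begin{theorem}
\label{th:der}
In the setting of Theorem~\ref{th:BSDE}, fix $q\in[0,1]$, let $L:=\osc\Psi$, and let $Z$ be given by \eqref{eq:Z} with $r=z$. Let $\Psi'\in B_n$, and let $\mu'$ be a Parisi parameter with distribution function $a'$.
\begin{enumerate}
\item $Z$ is a martingale with mean one, and $e^{-L}\le Z\le e^L$.
\item $\Phi_q$ is convex in $\Psi$, and
$|\Phi_q(\Psi',a')-\Phi_q(\Psi,a)|\le\|\Psi'-\Psi\|_\infty+\frac12L^2\|a'-a\|_\infty$.
\item For $(\Psi_\theta,a_\theta):=(1-\theta)(\Psi,a)+\theta(\Psi',a')$ we have, in $L^\infty$,
\begin{equation}
\label{eq:der}
\lim_{\theta\downarrow0}\frac{\Phi_q(\Psi_\theta,a_\theta)-\Phi_q(\Psi,a)}{\theta}
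=\E_q\Big[Z_1\Big(\Psi'-\Psi+\frac12\int_q^1(a'-a)|z|^2dt\Big)\Big].
\end{equation}
\item $\E_q\big[Z_1\int_q^1(a'-a)|z|^2dt\big]\le L^2e^L\sup_{t\in[0,1]}(\mu'-\mu)([0,t])$.
\end{enumerate}
\end{theorem}

These two statements depart from the wording of \cite{C25} in three places. Uniqueness for the BSDE is asserted only among bounded solutions, and uniqueness of the optimal control only on $\{a>0\}$; Remark~\ref{rem:sharp} shows that neither restriction can simply be dropped. Also, the factor $\frac12$ in \eqref{eq:der} appears in \cite[Section 9]{C25} but is omitted in Theorem 1.6 there.

Most of our tools are known. The verification argument of Section~\ref{sec:finite} is in the tradition of \cite{BD,AC,JT} and condenses Theorem 3.2 and Sections 5 and 8 of \cite{C25}. Sampling the sequence $(M^{(l)})$ from Brownian increments is the idea of \cite{C18,C25}, in turn inspired by \cite{AP}. The integration by parts and the two-sided comparison in Section~\ref{sec:der} are also adapted from \cite{C25}. Existence and uniqueness of bounded solutions of quadratic BSDEs are due to Kobylanski \cite{Kobylanski}, who also uses exponential changes of variable; see \cite{BE} for another proof. We do not use those theorems. Inequality \eqref{eq:key} is an instance of Pratt's comparison of certainty equivalents \cite{Pratt}. Our contribution is to use it to obtain continuity in the Parisi parameter, analogous to Guerra's estimate \cite{Guerra}, for an arbitrary bounded terminal condition.

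Section~\ref{sec:notation} fixes notation. Section~\ref{sec:finite} computes $\Phi$ for step functions, and Section~\ref{sec:cont} proves continuity in the Parisi parameter. The proof of Theorem~\ref{th:main} is completed in Section~\ref{sec:main}. Sections~\ref{sec:BSDE} and~\ref{sec:der}, which are not needed for it, prove Theorems~\ref{th:BSDE} and~\ref{th:der}.

\section{Notation and definitions}
\label{sec:notation}

Relations between random variables hold almost surely, and the product filtration is completed by null sets. Elements of $D_n$ are identified when they agree $dt\otimes\W^{\otimes n}$--almost everywhere.

A \emph{profile} is a bounded, nondecreasing, right-continuous function $a:[0,1)\to[0,\infty)$. Parisi parameters correspond exactly to the profiles with $a\le1$, any missing mass being placed at $1$. We use \eqref{eq:Z}, \eqref{eq:Phi} and \eqref{eq:BSDE} for all profiles. A \emph{step profile} is one of the form
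\begin{equation}
\label{eq:step}
a=x_l\ \text{ on }[t_l,t_{l+1})\quad(1\le l\le K),\qquad 0=t_1<\dots<t_{K+1}=1.
\end{equation}
For any profile $a$ and $\delta>0$, the function $\lfloor a\rfloor_\delta:=\delta\lfloor a/\delta\rfloor$ is a step profile lying between $a-\delta$ and $a$.

The maps $R_x(\,\cdot\mid\cG)$ preserve order and commute with the addition of constants. The process $Z$ in \eqref{eq:Z} is a positive local martingale, so $\E_qZ_1\le1$. Hence $\Gamma_q$ is well defined in $[-\infty,\infty)$, the map $\Psi\mapsto\Phi_q(\Psi,a)$ is nondecreasing, and
\begin{equation}
\label{eq:LipPsi}
|\Phi_q(\Psi',a)-\Phi_q(\Psi,a)|\le\|\Psi'-\Psi\|_\infty.
\end{equation}

\section{The finite-RSB solution}
\label{sec:finite}

In this section we show that, for a step profile, the RSB expectation is a composition of the maps $R_x$.

\begin{proposition}
\label{prop:step}
Let $\Psi\in B_n$ and let $a$ be the step profile \eqref{eq:step}. Define $Y_1:=\Psi$ and, for $l=K,\dots,1$,
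\begin{equation}
\label{eq:Y}
Y_t:=R_{x_l}\big(Y_{t_{l+1}}\mid\cF_t^{\otimes n}\big),\qquad t_l\le t<t_{l+1}.
\end{equation}
Then $(Y,z)$ is a bounded solution of \eqref{eq:BSDE} for some predictable $z$, and $\Phi_q(\Psi,a)=Y_q$ for each $q$.
\end{proposition}

The link between the equation and the variational problem comes from completing a square.

\begin{lemma}[Verification]
\label{lem:ver}
Let $a$ be a profile and $(Y,z)$ a bounded solution of \eqref{eq:BSDE}. For $r\in D_n$, on the event $\{\E_qC_1<\infty\}$,
\begin{equation}
\label{eq:ver}
\Gamma_q(\Psi,a,r)=Y_q-\E_qQ_1,\qquad\text{where}\quad Q_t:=\frac12\int_q^ta\,Z\,|r-z|^2ds.
\end{equation}
Moreover, $\Phi_q(\Psi,a)=\Gamma_q(\Psi,a,z)=Y_q$.
\end{lemma}

\begin{proof}
We have $dY=z\cdot d\bo-\frac12a|z|^2dt$ and $dZ=aZr\cdot d\bo$. By It\^o's formula,
\[
Z,\qquad ZY-C+Q,\qquad Z\log Z-\frac12\int_q^{\cdot}a^2Z|r|^2ds
\]
are local martingales on $[q,1]$. For $k\ge2$, let $\tau_k$ be the first time at which $Z_t+\int_q^t(|r|^2+|z|^2)ds$ reaches $k$, or $1$ if there is no such time. Almost surely $\tau_k=1$ for large $k$. All the terms above are bounded up to $\tau_k$, so $\E_qZ_{\tau_k}=1$ and
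\begin{equation}
\label{eq:stopped}
\E_q[Z_{\tau_k}Y_{\tau_k}]-\E_qC_{\tau_k}=Y_q-\E_qQ_{\tau_k},\qquad
\E_q[Z_{\tau_k}\log Z_{\tau_k}]\le\|a\|_\infty\,\E_qC_1.
\end{equation}
On each event $\{\E_qC_1\le j\}$, the second relation makes $(Z_{\tau_k})_k$ uniformly integrable, so $Z_{\tau_k}Y_{\tau_k}\to Z_1\Psi$ in $L^1$ there. The terms $C_{\tau_k}$ and $Q_{\tau_k}$ converge monotonically, and \eqref{eq:ver} follows.

Since $\Gamma_q=-\infty$ where $\E_qC_1=\infty$, we obtain $\Gamma_q(\Psi,a,r)\le Y_q$ for every $r$. For $r=z$ we have $Q=0$, and the first relation in \eqref{eq:stopped} gives $\E_qC_1\le2\|Y\|_\infty$. Thus \eqref{eq:ver} holds almost surely and gives equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Clearly $|Y|\le\|\Psi\|_\infty$. We use the martingale representation theorem: every bounded martingale $\xi$ of our filtration has a continuous version with $d\xi=h\cdot d\bo$, where $h$ is predictable and square integrable \cite[Section III.4]{JS}. Work on $[t_l,t_{l+1}]$. If $x_l=0$, apply the theorem to $\xi=Y$ and take $z=h$. If $x_l>0$, apply it to $\xi=e^{x_lY}$, which is bounded away from zero, and take $z=h/(x_l\xi)$. In both cases $dY=z\cdot d\bo-\frac12x_l|z|^2dt$. So $(Y,z)$ is a bounded solution, and Lemma~\ref{lem:ver} applies.
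\end{proof}

\section{Continuity in the Parisi parameter}
\label{sec:cont}

This section contains the estimate on which the paper rests.

\begin{proposition}
\label{prop:Lip}
Let $\Psi\in B_n$ and $L:=\osc\Psi$. For all profiles $a,a'$ and all $q\in[0,1]$,
\[
|\Phi_q(\Psi,a')-\Phi_q(\Psi,a)|\le\tfrac12L^2\,\|a'-a\|_\infty .
\]
\end{proposition}

We need two lemmas.

\begin{lemma}
\label{lem:mono}
If $a\le b$ are profiles, then $\Phi_q(\Psi,a)\le\Phi_q(\Psi,b)$.
\end{lemma}

\begin{proof}
Given $r\in D_n$, put $r':=(a/b)r$, with $0/0:=0$. Then $br'=ar$, so the pairs $(a,r)$ and $(b,r')$ give the same $Z$. Also $b|r'|^2\le a|r|^2$. Hence $\Gamma_q(\Psi,a,r)\le\Gamma_q(\Psi,b,r')$.
\end{proof}

\begin{lemma}
\label{lem:key}
Inequality \eqref{eq:key} holds for all $x\ge0$, $\eps>0$ and bounded $X\ge0$.
\end{lemma}

\begin{proof}
For $x=0$ the two sides are equal. For $x>0$, define $H$ on $[1,\infty)$ by $H(e^{(x+\eps)y}):=e^{xg(y)}$, $y\ge0$. Then
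\[
H'\big(e^{(x+\eps)y}\big)=\frac{x}{x+\eps}\,e^{x(g(y)-y)},
\]
which is nondecreasing in $y$ because $g'(y)=e^{\eps y}\ge1$. So $H$ is convex, and Jensen's inequality gives
\[
e^{xg(R_{x+\eps}(X\mid\cG))}=H\big(\E[e^{(x+\eps)X}\mid\cG]\big)\le\E\big[e^{xg(X)}\mid\cG\big].
\]
Take logarithms and divide by $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Lip}]
Put $\eta(\eps):=\frac12\eps L^2e^{\eps L}$. We first claim that, for a step profile $b$ and $\eps>0$,
\begin{equation}
\label{eq:shift}
\Phi_q(\Psi,b+\eps)\le\Phi_q(\Psi,b)+\eta(\eps).
\end{equation}
Both RSB expectations are given by \eqref{eq:Y}, with the same partition. They commute with the addition of constants, so we may assume $0\le\Psi\le L$. All the variables in \eqref{eq:Y} then lie in $[0,L]$, where $y\le g(y)\le y+\eta(\eps)$ by Taylor's formula. Applying Lemma~\ref{lem:key} at each level of \eqref{eq:Y}, and using that the maps $R_x$ preserve order, we obtain the middle inequality in
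\[
\Phi_q(\Psi,b+\eps)\le g\big(\Phi_q(\Psi,b+\eps)\big)\le\Phi_q\big(g(\Psi),b\big)\le\Phi_q(\Psi,b)+\eta(\eps).
\]
This proves \eqref{eq:shift}.

Now let $d:=\|a'-a\|_\infty$, $\delta>0$ and $b:=\lfloor\min(a,a')\rfloor_\delta$. Both $a$ and $a'$ lie between $b$ and $b+d+\delta$. By Lemma~\ref{lem:mono} and \eqref{eq:shift}, letting $\delta\downarrow0$,
\[
|\Phi_q(\Psi,a')-\Phi_q(\Psi,a)|\le\eta(d).
\]
Cutting the segment from $a$ to $a'$ into $k$ equal parts improves the bound to $k\eta(d/k)$, which tends to $\frac12L^2d$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:main}

It remains to match the two kinds of order parameter when the profile is a step function.

\begin{proposition}
\label{prop:match}
Let $x$ satisfy \eqref{eq:x}, and let $\mu$ have the step profile \eqref{eq:step}. For every $m\in B_1$ with $|m|\le1$ there is a $\zeta\in\cM^{(0)}$, and for every $\zeta\in\cM^{(0)}$ there is such an $m$, for which $m$ has the law of $M^{(K+1)}$ and
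\[
\cP(m,\mu)=\widehat\cP_K(\zeta,x).
\]
\end{proposition}

Let $\cG_0\subset\dots\subset\cG_{K+1}$ be a filtration with $\cG_0$ trivial. A \emph{tower with root $\zeta$} is an adapted sequence $M^{(l)}\in\cM^{(l)}$, $0\le l\le K+1$, such that $M^{(0)}=\zeta$ and $M^{(l)}$ is the conditional law of $M^{(l+1)}$ given $\cG_l$ for $l\le K$. The root determines the law of the tower. The sequence in Section~\ref{sec:intro} is a tower for $(\cA_l)$.

\begin{lemma}
\label{lem:tower}
For $n$ independent copies of any tower with root $\zeta$, the recursion \eqref{eq:rec}, with $\cG_l$ in place of $\cA_l$, ends at $X_0=\widehat\Phi(\psi,\zeta,x)$.
\end{lemma}

\begin{proof}
Define bounded Borel functions $u_l$ on $(\cM^{(l)})^n$ by $u_{K+1}:=\psi$ and
\[
u_l(\nu_1,\dots,\nu_n):=\frac1{x_l}\log\int e^{x_lu_{l+1}}\,d(\nu_1\otimes\dots\otimes\nu_n),
\]
read as the integral of $u_{l+1}$ when $l=0$. By independence of the copies, the conditional law of $(M_i^{(l+1)})_{i\le n}$ given $\cG_l^{\otimes n}$ is $M_1^{(l)}\otimes\dots\otimes M_n^{(l)}$. Backward induction gives $X_l=u_l(M_1^{(l)},\dots,M_n^{(l)})$. Thus $X_0=u_0(\zeta,\dots,\zeta)$ is the same for all towers with root $\zeta$.
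\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
On Wiener space, let $\cG_0$ be trivial and $\cG_l:=\cF_{t_l}$ for $1\le l\le K+1$. Suppose that a tower for this filtration has root $\zeta$ and last term $m$. Then Proposition~\ref{prop:step} and Lemma~\ref{lem:tower} give $\E\,\Phi_0(\psi[m],a)=\widehat\Phi(\psi,\zeta,x)$ for every continuous $\psi$, and hence $\cP(m,\mu)=\widehat\cP_K(\zeta,x)$. It suffices to build such a tower from either end.

Given $m$, set $M^{(K+1)}:=m$. For $l=K,\dots,0$, let $M^{(l)}$ be a regular conditional law of $M^{(l+1)}$ given $\cG_l$, which exists because $\cM^{(l+1)}$ is compact and metrizable. Since $\cG_0$ is trivial, $\zeta:=M^{(0)}$ is deterministic.

Given $\zeta$, put $\gamma_0:=\omega(0)$ and $\gamma_l:=(\omega(t_{l+1})-\omega(t_l))/\sqrt{t_{l+1}-t_l}$ for $1\le l\le K$. Each $\gamma_l$ is standard Gaussian, $\cG_{l+1}$--measurable and independent of $\cG_l$. By the randomization lemma \cite[Lemma 3.22]{Kallenberg}, there are Borel maps $s_l:\cM^{(l)}\times\R\to\cM^{(l+1)}$ such that $s_l(\nu,\gamma_l)$ has law $\nu$ for every $\nu\in\cM^{(l)}$. Then $M^{(0)}:=\zeta$ and $M^{(l+1)}:=s_l(M^{(l)},\gamma_l)$ define a tower, and we take $m:=M^{(K+1)}$.
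\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the two infima agree.} By Proposition~\ref{prop:match}, every value of $\widehat\cP_K$ is a value of $\cP$. Conversely, fix $(m,\mu)$. For $0<\delta<\frac12$, put $m_\delta:=(1-\delta)m$ and let $\mu_\delta$ have the step profile
\[
a_\delta:=\delta+(1-2\delta)\lfloor a\rfloor_\delta .
\]
List its distinct values as $0<x_1<\dots<x_K<1$. We have $\|a_\delta-a\|_\infty\le2\delta$, and the finitely many functions \eqref{eq:psi} are uniformly continuous on $[-1,1]^{2c}$. Proposition~\ref{prop:match}, followed by \eqref{eq:LipPsi} and Proposition~\ref{prop:Lip}, therefore gives
\begin{equation}
\label{eq:approx}
\widehat\cP_K(\zeta,x)=\cP(m_\delta,\mu_\delta)\longrightarrow\cP(m,\mu)\qquad(\delta\downarrow0),
\end{equation}
where $K$, $\zeta$ and $x$ depend on $\delta$. This proves the equality in \eqref{eq:main}.

\emph{Step 2: the bound on $f$.} Functions of disjoint sets of copies are conditionally independent given $\cA_l^{\otimes n}$. So the recursion \eqref{eq:rec}, applied to a sum of such functions, acts on each summand separately. By \eqref{eq:psi}, $\widehat\cP_K(\zeta,x)$ is thus exactly twice the right side of \eqref{eq:LO}. The parameters in \eqref{eq:approx} satisfy the hypotheses of Theorem~\ref{th:LO}, since $|m_\delta|<1$. Hence $2f\le\cP(m,\mu)$. Finally, Jensen's inequality for the uniform measure on $\{-1,1\}^N$ gives $f\ge\log2$, so $f\le2f$.
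\end{proof}

\section{The full-RSB solution and proof of Theorem~\ref{th:BSDE}}
\label{sec:BSDE}

We now solve \eqref{eq:BSDE} for a general Parisi parameter. Proposition~\ref{prop:Lip} already controls $Y$, and It\^o's formula transfers the control to $z$.

\begin{lemma}
\label{lem:stab}
Let $(Y,z)$ and $(Y',z')$ be bounded solutions for the data $(\Psi,a)$ and $(\Psi',a')$, where $a,a'\le1$. Put $L:=\osc\Psi$, $L':=\osc\Psi'$ and $\rho:=\|\Psi'-\Psi\|_\infty+\frac12L^2\|a'-a\|_\infty$. Then $\essinf\Psi\le Y\le\esssup\Psi$ and, for each $q$,
\[
\sup_t|Y'_t-Y_t|\le\rho,\qquad
\E_q\int_q^1|z|^2dt\le L^2,\qquad
\E_q\int_q^1|z'-z|^2dt\le\rho^2+\rho\,(L^2+L'^2).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ver}, $Y_t=\Phi_t(\Psi,a)$. The same lemma, applied to constant solutions, shows that $\Phi_t(\cdot,a)$ fixes constants. Monotonicity in $\Psi$ now gives the range of $Y$. The first bound follows from \eqref{eq:LipPsi}, Proposition~\ref{prop:Lip} and the continuity of paths.

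Let $S:=\esssup\Psi$. The process $(S-Y)^2$ takes values in $[0,L^2]$ and has drift $(1+a(S-Y))|z|^2\ge|z|^2$. Localization and monotone convergence give the second bound.

The process $(Y'-Y)^2$ takes values in $[0,\rho^2]$ and has drift
\[
|z'-z|^2-(Y'-Y)\big(a'|z'|^2-a|z|^2\big)\ge|z'-z|^2-\rho\,\big(|z'|^2+|z|^2\big).
\]
Its martingale part is square integrable by the second bound. Integrating from $q$ to $1$ and taking $\E_q$ gives the third bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:BSDE}]
Let $(Y^k,z^k)$ be the solution given by Proposition~\ref{prop:step} for $a_k:=\lfloor a\rfloor_{1/k}$. By Lemma~\ref{lem:stab}, $Y^k$ converges uniformly to a bounded continuous adapted process $Y$, and $z^k$ converges in $L^2(dt\otimes\W^{\otimes n})$ to a predictable process $z$. The stochastic integrals then converge in $L^2$, and $a_k|z^k|^2\to a|z|^2$ in $L^1(dt\otimes\W^{\otimes n})$. So $(Y,z)$ solves \eqref{eq:BSDE}.

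Uniqueness is the case $\rho=0$ of Lemma~\ref{lem:stab}, and the representation of $Y_q$ is Lemma~\ref{lem:ver}. If $\Gamma_0(\Psi,a,r)=Y_0$, then $\E_0C_1<\infty$, and \eqref{eq:ver} forces $Q_1=0$. Since $Z>0$, this means $r=z$ almost everywhere on $\{a>0\}$.
\end{proof}

\begin{remark}
\label{rem:sharp}
The functional $\Gamma_q$ does not depend on the values of $r$ on $\{a=0\}$, so optimality cannot determine them. For the BSDE, uniqueness fails if one asks only that almost every path of $Y$ be bounded, as in \cite[Section 7]{C25}. Take $n=1$, $\Psi=0$ and $\mu=\delta_1$, so that $a=0$. The process $\xi_t:=1+\int_0^t(1-s)^{-1}d\omega(s)$ is a Brownian motion run with the clock $t/(1-t)$, so it almost surely hits $0$ at a first time $T<1$. Both $(0,0)$ and $\big(\xi_{t\wedge T},(1-t)^{-1}\bm 1_{\{t\le T\}}\big)$ solve \eqref{eq:BSDE}, with bounded paths and with integrands in $D_1$.
\end{remark}

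\section{Proof of Theorem~\ref{th:der}}
\label{sec:der}

We first express $Z$ in terms of $Y$, and then bound the difference quotient from both sides.

\begin{proof}[Proof of statements (1), (2) and (4)]
By \eqref{eq:BSDE} and integration by parts,
\begin{equation}
\label{eq:logZ}
\log Z_t=\int_q^ta\,dY=\int_{[0,t]}\big(Y_t-Y_{s\vee q}\big)\,\mu(ds),\qquad q\le t\le1.
\end{equation}
Lemma~\ref{lem:stab} gives $|\log Z_t|\le L$. A bounded local martingale is a martingale, which proves (1). In (2), convexity holds because $\Phi_q$ is an essential supremum of affine functions of $\Psi$, and the bound combines \eqref{eq:LipPsi} with Proposition~\ref{prop:Lip}. The supremum in (4) is nonnegative, since $(\mu'-\mu)([0,1])=0$. So (4) follows from $Z_1\le e^L$ and $\E_q\int_q^1|z|^2dt\le L^2$.
\end{proof}

\begin{proof}[Proof of statement (3)]
Let $Y^\theta,z^\theta,Z^\theta$ correspond to $(\Psi_\theta,a_\theta)$. By It\^o's formula, $Z(Y^\theta-Y)$ has drift
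\[
-\tfrac12Z\big(a|z^\theta-z|^2+\theta(a'-a)|z^\theta|^2\big)\le-\tfrac\theta2\,Z\,(a'-a)|z^\theta|^2 .
\]
Its martingale part is square integrable by (1) and Lemma~\ref{lem:stab}. Integrate from $q$ to $1$, take $\E_q$, and use $Z_t=\E_tZ_1$. With $F(r):=\Psi'-\Psi+\frac12\int_q^1(a'-a)|r|^2dt$, this gives the first inequality in
\begin{equation}
\label{eq:squeeze}
\E_q\big[Z_1F(z^\theta)\big]\le\frac{Y^\theta_q-Y_q}{\theta}\le\E_q\big[Z^\theta_1F(z)\big].
\end{equation}
The second follows by exchanging the two solutions.

Let $\theta\downarrow0$. By Lemma~\ref{lem:stab} and the Cauchy--Schwarz inequality, $\E_q|F(z^\theta)-F(z)|\to0$ in $L^\infty$, and $\E_q|F(z)|$ is bounded. Moreover $Y^\theta\to Y$ uniformly and $(1-\theta)\mu+\theta\mu'\to\mu$ in total variation, so \eqref{eq:logZ} gives $Z_1^\theta\to Z_1$ in $L^\infty$. Both ends of \eqref{eq:squeeze} therefore converge in $L^\infty$ to $\E_q[Z_1F(z)]$, which is \eqref{eq:der}.
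\end{proof}

\end{document}
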